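# Deterministic Reconstruction of Read-Once Formulas with Arbitrary Polynomial Gates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A formula is *read-once* if no variable labels two of its leaves. Shpilka and Volkovich reconstructed read-once formulas with $+$ and $\times$ gates and univariate polynomials at the leaves in deterministic time $(nd)^{O(\log n)}$, where $d$ bounds the individual degrees. Minahan and Volkovich made the running time polynomial. We remove the restriction on the gates. If every gate is an *arbitrary, unknown polynomial* in at most $k$ inputs, we reconstruct the formula deterministically and non-adaptively in time $(nd)^{O(k)}$, over any field.

We also treat gates of unbounded fan-in in which each monomial involves at most $k$ inputs. For these formulas we give an explicit hitting set of size $\binom{nd+k}{k}$, which is optimal up to a factor $1+o(1)$ when $k=o(\sqrt n)$. In characteristic zero we recover a circuit for such a formula in time $(nd)^{O(k)}$.

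The main tool is a substitution with $k$ parameters that keeps any $k$ variable-disjoint polynomials algebraically independent, provided only that it keeps each of them non-constant.

**Key words and phrases:** read-once formulas, reconstruction, identity testing, algebraic independence, polynomial decomposition

## 1 Introduction

Fix a field $\mathbb F$ and a class $\mathcal C$ of arithmetic circuits. A *reconstruction* algorithm for $\mathcal C$ evaluates an unknown polynomial from the class at points of its choice, and must then output a circuit for it. The algorithm is *non-adaptive* if the points are fixed in advance. A deterministic algorithm must in particular solve black-box polynomial identity testing (PIT). Indeed, the points that it queries when all answers are zero form a *hitting set*: no non-zero polynomial in the class vanishes on all of them.

Read-once formulas are among the few models of unbounded depth for which both problems have efficient deterministic solutions. These solutions apply to *preprocessed read-once formulas* (PROFs), which have $+$ and $\times$ gates, affine maps on the wires, and a univariate polynomial at each leaf. Shpilka and Volkovich [16] reconstructed PROFs of individual degree $d$ in time $(nd)^{O(\log n)}$, and Minahan and Volkovich [13] improved this to $\mathrm{poly}(n,d)$.

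Both works use the fact that every gate is a sum or a product, which is a severe restriction. The coefficient matrix of a bivariate PROF has rank at most two, so over $\mathbb Q$ even $(x_1+x_2)^2$ is excluded. We show that the tree structure alone suffices.

### 1.1 Our results

We allow each gate to be any polynomial in its inputs, and consider two classes (see Definition 3.1).

- $\mathcal F_k$ consists of the polynomials computed by read-once formulas whose gates have *fan-in* at most $k$.
- $\mathcal S_k\supseteq\mathcal F_k$ consists of those computed by read-once formulas whose gates have *support* at most $k$. This means that the fan-in is unrestricted, but each monomial of a gate involves at most $k$ of its inputs.

The class $\mathcal F_2$ contains all PROFs, even with a power or any other univariate polynomial applied on every wire. The class $\mathcal S_2$ also allows arbitrary quadratic forms as gates.

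Throughout, $2\le k\le n$, and $d\ge1$ is a known bound on the individual degrees of the unknown polynomial $P\in\mathbb F[x_1,\dots,x_n]$. Field operations have unit cost.

#### 1.1.1 Reconstruction

**Theorem 1.1.** *Over any field $\mathbb F$, there is a deterministic non-adaptive algorithm that, given black-box access to $P\in\mathcal F_k$, outputs a read-once formula over $\mathbb F$ of fan-in at most $k$ that computes $P$. Each gate is given by its list of coefficients. The running time is $(nd)^{O(k)}$. If $|\mathbb F|<4n^2d$, the queries are taken from an extension field with at least $4n^2d$ elements.*

The running time is polynomial for every fixed $k$. Exponential dependence on $k$ is unavoidable, since one gate can have $(d+1)^k$ arbitrary coefficients. The case $k=2$ already extends the polynomial-time reconstruction of PROFs (see Remark 6.2).

In characteristic zero we can also handle unbounded fan-in, with a less structured output.

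**Theorem 1.2.** *If $\mathbb F$ has characteristic zero, there is a deterministic non-adaptive algorithm that, given black-box access to $P\in\mathcal S_k$, outputs an arithmetic circuit for $P$ in time $(nd)^{O(k)}$. When $d=1$, the output is a read-once formula of support at most $k$.*

#### 1.1.2 Hitting sets

Both algorithms rest on the following construction.

**Theorem 1.3.** *Let $\alpha_1,\dots,\alpha_n\in\mathbb F$ be distinct, and let $B\subseteq\mathbb F\setminus\{\alpha_1,\dots,\alpha_n\}$ have $nd+k$ elements. Then the points*
$$\Big(\prod_{\beta\in I}\frac1{\alpha_1-\beta},\ \dots,\ \prod_{\beta\in I}\frac1{\alpha_n-\beta}\Big),\qquad I\subseteq B,\quad |I|=k,$$
*form a hitting set for the polynomials in $\mathcal S_k$ of individual degree at most $d$. Every hitting set in $\mathbb F^n$ for these polynomials has at least $\binom nk d^k$ points.*

The ratio of $\binom{nd+k}{k}$ to $\binom nkd^k$ is at most $\big(\frac{n+k}{n-k+1}\big)^k$, which tends to $1$ when $k=o(\sqrt n)$. The lower bound also shows that, in this range, the exponent in Theorem 1.2 is optimal up to a constant factor.

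### 1.2 Related work

Hancock and Hellerstein [9] and Bshouty, Hancock and Hellerstein [4] learned arithmetic read-once formulas using equivalence queries or randomness. We use their notion of a justifying assignment. Bshouty and Bshouty [3] gave a randomized algorithm that allows division and exponentiation. Theorem 1.1 gives a deterministic polynomial-time algorithm for the division-free, polynomial-degree case of their model. We do not handle division or exponentially large degrees. Boolean read-once formulas with arbitrary gates of constant fan-in were learned, with equivalence queries, in [5].

The closest results are those of [16] and [13]. From [16] we take the plan of querying small Hamming balls around a list of candidate justifying assignments. The induction hypothesis behind our hitting set, that non-constant subformulas stay non-constant, is that of [17, 13]. Our substitution is a specialization of the rational function evaluation generator of Hu, van Melkebeek and Morgan [10], who used it to reprove the identity test of [13]. The last step of Lemma 4.1 resembles their Zoom Lemma. Maps that preserve algebraic independence were applied to PIT in [2].

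Other extensions of the model are incomparable with ours. Volkovich [20] allows one powering gate at the output. Kaplan, Shpilka and Tal [11] reconstruct sums of sufficiently high powers of PROFs. Affine orbits of read-once formulas are studied in [12], and read-once determinants in [1]. We know of no earlier polynomial-size explicit hitting set or deterministic polynomial-time reconstruction algorithm for $\mathcal F_2$.

Our modules are the polynomial version of the classical notion from substitution decomposition [14]. Lemma 3.6 extends to general gates the principle that three-variable restrictions reveal the structure of a read-once formula [16, 19].

### 1.3 Techniques

We substitute $x_i=1/\ell_i(\bar z)$, where the $\ell_i$ are affine forms in $k$ variables in general position. Any $k$ variable-disjoint polynomials that stay non-constant then stay algebraically independent. Geometrically, a dependence would give a curve on which all $k$ of them take generic constant values. As this curve goes to infinity, all but $k-1$ of the $x_i$ tend to zero. One of the polynomials therefore tends to its value at the origin, which is a contradiction. The argument needs no new parameters from one level of the formula to the next, so depth costs nothing.

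The gate-graph of [16] has no counterpart for general gates. We work instead with *modules*, which are sets of variables that influence $P$ only through a single polynomial. For $P\in\mathcal F_k$, we show that restrictions to $k+1$ variables determine all modules, and this yields a tree for $P$.

It remains to find the gates. They are not unique, because a univariate polynomial on a wire can belong to either end of it. We fix a canonical choice in which every gate has a non-zero derivative in each input, even in positive characteristic. The gates can then be computed from the root downwards, using only power series inversion, gcds and linear algebra.

### 1.4 Organization

Section 2 collects notation and algebraic facts. Section 3 defines the model and studies its modules. Section 4 proves Theorem 1.3. Section 5 finds a justifying assignment and a tree, and Section 6 proves Theorems 1.1 and 1.2.

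## 2 Preliminaries

We write $\mathrm{var}(P)$ for the set of indices of the variables that occur in $P$. For a set $T$ of indices, $P_T$ is obtained from $P$ by setting all variables outside $T$ to zero. We abbreviate $P_{\{i\}}$ to $P_i$.

**Definition 2.1.** A polynomial $P$ is *$\bar0$-justified* if $P_i$ is non-constant for all $i\in\mathrm{var}(P)$. A point $\bar a$ is a *justifying assignment* for $P$ if $P(\bar x+\bar a)$ is $\bar0$-justified.

If $P$ is $\bar0$-justified and $T\subseteq\mathrm{var}(P)$, then $P_T$ is $\bar0$-justified and $\mathrm{var}(P_T)=T$. Over an infinite field, every polynomial has a justifying assignment.

Fix a set $W\ni0$ of $d+1$ field elements. Let $\mathcal A_r$ be the set of vectors in $W^n$ with at most $r$ non-zero entries, so $|\mathcal A_r|\le(nd+1)^r$. From the values of $P$ on $\mathcal A_r$ we can interpolate every $P_T$ with $|T|\le r$.

### 2.1 Fields generated by polynomials

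View $P$ as a polynomial in the variables outside a set $M$. Let $C_M(P)\subseteq\mathbb F[\bar x_M]$ be the linear span of its coefficients, and let $K_M(P)$ be the field that they generate over $\mathbb F$. If $\mathbb F$ is infinite, $C_M(P)$ is also spanned by the specializations $P(\bar x_M,\bar b)$.

**Observation 2.2.** Let $h_1,\dots,h_m$ be non-constant and variable-disjoint. Distinct monomials in $h_1,\dots,h_m$ have distinct lexicographic leading monomials, so the $h_l$ are algebraically independent. Consequently, if the $h_l$ avoid the variables in $M$ and $P=Q(\bar x_M,h_1,\dots,h_m)$, then $C_M(P)=C_M(Q)$.

We use the following form of Lüroth's theorem, which holds over every field.

**Lemma 2.3** ([15, Section 1.2]). *If a field $K$ with $\mathbb F\subseteq K\subseteq\mathbb F(\bar x)$ has transcendence degree one and contains a non-constant polynomial, then $K=\mathbb F(h)$ for a polynomial $h$.*

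Moreover, $\mathbb F(h)\cap\mathbb F[\bar x]=\mathbb F[h]$. Indeed, if $A$ and $B$ are coprime and $B(h)$ divides $A(h)$, then Bézout's identity makes $B(h)$ a unit. In particular, $h$ is unique up to an invertible affine map.

The next lemma is the classical way to compute $h$ in one variable (see [8]).

**Lemma 2.4.** *Suppose that $c_1,\dots,c_s\in\mathbb F[x]$ have degree at most $d$ and generate $\mathbb F(\tau)$, where $\tau$ is a monic polynomial with $\tau(0)=0$. Then $\tau$ can be computed in time $\mathrm{poly}(s,d)$.*

*Proof.* Let $\mathfrak a$ be the ideal of $\mathbb F(w)[x]$ generated by the polynomials $c_j(x)-c_j(w)$. Each of them is divisible by $\tau(x)-\tau(w)$, since $c_j\in\mathbb F[\tau]$. Conversely, write $\tau\cdot B(\bar c)=A(\bar c)$ with $B(\bar c)\neq0$. Modulo $\mathfrak a$,
$$\tau(x)B(\bar c(w))\equiv A(\bar c(w))=\tau(w)B(\bar c(w)),$$
so $\tau(x)-\tau(w)\in\mathfrak a$. Hence $\tau(x)-\tau(w)$ is the gcd of the generators. Bivariate gcds can be computed in deterministic polynomial time by subresultants. ∎

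For polynomials $A$ and $B$, put
$$J_{ij}(A,B)=x_ix_j\,(\partial_iA\,\partial_jB-\partial_jA\,\partial_iB).$$
Every monomial of $J_{ij}(A,B)$ is a monomial of $A$ times a monomial of $B$. Also, $J_{ij}(A,B)_T=J_{ij}(A_T,B_T)$. In characteristic zero, the Jacobian criterion says that $A$ and $B$ are algebraically independent if and only if some $J_{ij}(A,B)$ is non-zero (see [2]).

### 2.2 Valuations

A *valuation* on a field $K$ is a homomorphism $v$ from $K^*$ to an ordered abelian group such that $v(a+b)\ge\min(v(a),v(b))$, where $v(0)=\infty$. A sum in which one term has strictly smaller value than all others is non-zero. All our valuations are trivial on $\mathbb F$, that is, they vanish on $\mathbb F^*$.

**Lemma 2.5.** *Let $t_1,\dots,t_s\in K$ be algebraically independent over a subfield $K_0$. There is a valuation $v$ on $K$, trivial on $K_0$, whose value group contains $\mathbb Z^s$ in the lexicographic order and which satisfies $v(t_1^{e_1}\cdots t_s^{e_s})=-(e_1,\dots,e_s)$.*

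*Proof.* The negative of the lexicographic degree defines a valuation on $K_0(\bar t)$. By Chevalley's theorem, a valuation extends to every larger field [7, Section 3.1]. ∎

## 3 Our model

### 3.1 Read-once formulas with polynomial gates

**Definition 3.1.** A *read-once formula* is either a constant or a rooted tree of the following kind. Its leaves are labelled by distinct variables. A node with $m\ge1$ children is labelled by a *gate* $g\in\mathbb F[y_1,\dots,y_m]$, and computes $g(h_1,\dots,h_m)$ if its children compute $h_1,\dots,h_m$. The *fan-in* of $g$ is $m$. Its *support* is the largest number of distinct variables in one of its monomials. The classes $\mathcal F_k$ and $\mathcal S_k$ are obtained by bounding all fan-ins, respectively all supports, by $k$.

Both classes are closed under shifting variables and under fixing them to constants.

A formula is *non-degenerate* if every gate depends on all its inputs. Every non-constant polynomial in either class has a non-degenerate formula in that class: working upwards, substitute constant subformulas into their parents and delete unused inputs. In such a formula, Observation 2.2 gives
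$$\deg_{x_i}g(h_1,\dots,h_m)=\deg_{y_l}g\cdot\deg_{x_i}h_l\qquad\text{for }i\in\mathrm{var}(h_l).\tag{1}$$
Thus every node depends on all variables below it, and all gates and subformulas have individual degree at most $d$.

### 3.2 Modules

**Definition 3.2.** Let $V=\mathrm{var}(P)$. A set $M\subseteq V$ is a *module* of $P$ if $P=Q(h(\bar x_M),\bar x_{V\setminus M})$ for some polynomials $Q$ and $h$. It is *non-trivial* if $2\le|M|<|V|$.

The empty set, the singletons and $V$ are always modules. By Lemma 2.3, $M$ is a module if and only if $K_M(P)$ has transcendence degree at most one. Modules are therefore unchanged by field extensions. They are also unchanged by shifts.

**Lemma 3.3.** *If $U$ is a non-constant univariate polynomial, then $h$ and $U(h)$ have the same modules.*

*Proof.* A module of $h$ is clearly a module of $U(h)$. Conversely, let $U(h)=Q(h'(\bar x_S),\dots)$, and assume that $\mathbb F$ is infinite. For every $\bar b$ we have $U(h(\bar x_S,\bar b))\in\mathbb F[h']$. So all generators of $K_S(h)$ are algebraic over $\mathbb F(h')$. ∎

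**Lemma 3.4.** *Let $P$ be $\bar0$-justified, let $V=\mathrm{var}(P)$, and let $M$ be a non-empty module of $P$.*

1. *For every $T\subseteq V$, the set $M\cap T$ is a module of $P_T$.*
2. *A set $S\subseteq M$ is a module of $P$ if and only if it is a module of $P_M$.*
3. *Let $i\in M$ and $R=(V\setminus M)\cup\{i\}$. Suppose that $S\subseteq V$ contains $M$ or is disjoint from $M$. Then $S$ is a module of $P$ if and only if $S\cap R$ is a module of $P_R$.*
4. *If $A$ is a module of $P$, then so is $A\cap M$. If in addition $M\not\subseteq A$, then so is $A\setminus M$.*

*Proof.* Write $P=Q(h,\bar x_{V\setminus M})$. Restricting this identity gives item 1.

For item 2, note that $P_M=U(h)$, where $U=Q(y,\bar0)$ is non-constant. By Lemma 3.3, a module of $P_M$ is a module of $h$, and hence of $P$. The converse is item 1.

For item 3, note that $P_R=Q(h_i,\bar x_{V\setminus M})$, where the restriction $h_i$ is non-constant. If $S\cap M=\emptyset$, Observation 2.2 gives $C_S(P)=C_S(Q)=C_S(P_R)$. If $S\supseteq M$, consider the field generated by the coefficients of $Q$ as a polynomial in $\bar x_{V\setminus S}$. The injective substitutions $y\mapsto h$ and $y\mapsto h_i$ map it onto $K_S(P)$ and $K_{S\cap R}(P_R)$. These fields therefore have the same transcendence degree.

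The first part of item 4 follows from items 1 and 2. For the second, choose $i\in M\setminus A$ in item 3. Then $A\setminus M=A\cap R$ is a module of $P_R$ by item 1, and hence a module of $P$. ∎

**Observation 3.5.** Let $P\in\mathcal S_k$ be $\bar0$-justified and depend on at least two variables. In a non-degenerate formula for $P$, take a lowest gate with at least two inputs. The variables below it form a module $M$ with $|M|\ge2$. The inputs of this gate are univariate, so $P_M=U(\sigma)$, where $U$ is univariate and $\sigma$ has support at most $k$. If $P\in\mathcal F_k$, we get in addition $|M|\le k$.

### 3.3 Modules are determined locally

For the rest of the paper, put $r=k+1$ when the class is $\mathcal F_k$. Put $r=2k+1$ when the class is $\mathcal S_k$ and the characteristic is zero.

**Lemma 3.6.** *In either setting, let $P$ be $\bar0$-justified. A set $S\subseteq\mathrm{var}(P)$ is a module of $P$ if and only if $S\cap T$ is a module of $P_T$ for all $T\subseteq\mathrm{var}(P)$ with $|T|\le r$.*

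*Proof.* One direction is Lemma 3.4(1). For the other, write $V=\mathrm{var}(P)$. Call $(P,S)$ *critical* if $S$ is not a module of $P$, but $S\cap T$ is a module of $P_T$ for all $T\subsetneq V$. A minimal restriction in which $S$ fails to be a module gives a critical pair. So it suffices to show that critical pairs have $|V|\le r$. Since $r\ge3$, assume $|V|\ge4$. The items cited below are those of Lemma 3.4. By items 2 and 3,

$(*)$ no non-trivial module of $P$ contains $S$, is contained in $S$, or is disjoint from $S$.

*Step 1: every non-trivial module $M$ has $|M|=|V|-1$ and $|M\cap S|=1$.*

The set $M\cap S$ is a module of $P_M$ by criticality, and hence a module of $P$. By $(*)$, it is a singleton $\{p\}$, and there is some $j\in S\setminus M$.

Suppose that $T=M\cup\{j\}$ is not all of $V$. Then $M$ and $S\cap T=\{p,j\}$ are modules of $P_T$. By item 4, so is $M\setminus\{p\}$, and by items 1 and 2 this set is a module of $P$. It is disjoint from $S$, so $M=\{p,q\}$ for some $q\notin S$.

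Item 3 with $i=p$, together with criticality, now shows that $S\cup\{q\}$ is a module of $P$. By $(*)$, it equals $V$. Item 3 with $i=q$ shows in the same way that $S\setminus\{p\}$ is a module of $P$. By $(*)$, it has at most one element. Thus $|V|\le3$, a contradiction.

*Step 2: bounded fan-in.* The module $M$ of Observation 3.5 is either $V$ or non-trivial. Hence $|V|\le|M|+1\le k+1$.

*Step 3: bounded support.* Take $M$ and $\sigma$ from Observation 3.5. Again $|V|\le|M|+1$, so we must show that $|M|\le2k$.

We first find a set $S'$ such that $(P_M,S')$ is critical. If $M=V$, take $S'=S$. Otherwise Step 1 gives $V=M\cup\{j\}$ and $S=\{p,j\}$, and we take $S'=M\setminus\{p\}$. This set has at least two elements and is disjoint from $S$. By $(*)$ and item 2, it is not a module of $P_M$. Now let $T\subsetneq M$. If $p\notin T$, then $S'\cap T=T$ is a module of $P_T$. If $p\in T$, then $T$ and $\{p,j\}$ are modules of $P_{T\cup\{j\}}$, so $S'\cap T=T\setminus\{p\}$ is a module of $P_T$ by items 4 and 1.

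By Lemma 3.3, the pair $(\sigma,S')$ is critical too. As $S'$ is not a module of $\sigma$, there are monomials $\mu,\mu'$ in $\bar x_{M\setminus S'}$ whose coefficients $c,c'\in\mathbb F[\bar x_{S'}]$ in $\sigma$ are algebraically independent. Choose indices $a,b$ with $J_{ab}(c,c')\ne0$, and let $T$ index the variables of some monomial of $\mu\mu'J_{ab}(c,c')$. That monomial is a product of two monomials of $\sigma$, so $|T|\le2k$.

The coefficients of $\mu$ and $\mu'$ in $\sigma_T$ are $c_T$ and $c'_T$, and $J_{ab}(c_T,c'_T)\neq0$. So $S'\cap T$ is not a module of $\sigma_T$. Criticality forces $T=M$. ∎

### 3.4 The canonical formula on a tree

A *decomposition tree* of $P$ is a rooted tree whose nodes are modules of $P$. Its root is $V=\mathrm{var}(P)$, its leaves are the singletons, and the children of each internal node partition it into at least two parts. It has fewer than $2n$ edges.

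**Lemma 3.7.** *For every decomposition tree of $P$ there are polynomials $h^S\in\mathbb F[\bar x_S]$, one for each node $S$, with the following properties.*

1. *$h^V=P$. If $M$ is a child of $S$, then $K_M(h^S)=\mathbb F(h^M)$. This determines $h^M$ up to an invertible affine map.*
2. *If $S$ has children $M_1,\dots,M_m$, then $h^S=g^S(h^{M_1},\dots,h^{M_m})$ for a unique polynomial $g^S$.*
3. *For each $l$, we have $K_{\{l\}}(g^S)=\mathbb F(y_l)$. In particular, $\partial g^S/\partial y_l\ne0$.*

*Proof.* We proceed downwards, maintaining $P\in\mathbb F[h^S,\bar x_{V\setminus S}]$.

First, each child $M$ of $S$ is a module of $h^S$. To check this we may extend the field and shift, so that $P$ is $\bar0$-justified. Then $M$ is a module of $P_S$, which is a non-constant polynomial in $h^S$, and Lemma 3.3 applies.

Lemma 2.3 now supplies $h^M$. An invertible affine change of $h^S$ does not change $K_M(h^S)$, so item 1 follows.

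Regard $h^S$ as an element of $\bigotimes_l\mathbb F[\bar x_{M_l}]$. For each $l$, it lies in the subspace obtained by replacing the $l$-th factor with $\mathbb F[h^{M_l}]$. The intersection of these subspaces is $\bigotimes_l\mathbb F[h^{M_l}]$. This proves item 2 and maintains the invariant.

By Observation 2.2, the substitution $y_l\mapsto h^{M_l}$ maps $K_{\{l\}}(g^S)$ onto $K_{M_l}(h^S)=\mathbb F(h^{M_l})$. Hence $K_{\{l\}}(g^S)=\mathbb F(y_l)$. If $\partial g^S/\partial y_l$ were zero, every element of this field would have derivative zero, including $y_l$. ∎

The gates $g^S$, together with unary gates $h^{\{i\}}$ at the leaves, form a non-degenerate read-once formula for $P$. We call it a *canonical formula* on the tree.

## 4 The hitting set

For $\alpha\in\mathbb F$, let
$$\ell_\alpha(\bar z)=\alpha^k+z_1\alpha^{k-1}+\dots+z_k.$$
Fix distinct $\alpha_1,\dots,\alpha_n$, and define
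$$G(\bar z)=\big(1/\ell_{\alpha_1}(\bar z),\dots,1/\ell_{\alpha_n}(\bar z)\big).$$
Vandermonde matrices are invertible, so the following hold.

- **(V1)** Any $k$ of the forms $\ell_\alpha$, together with $1$, span all affine forms in $\bar z$.
- **(V2)** Any $k+1$ of the forms $\ell_\alpha$ span all affine forms in $\bar z$.

### 4.1 One gate

**Lemma 4.1.** *Let $h_1,\dots,h_m$ be variable-disjoint polynomials such that each $u_l=h_l(G)\in\mathbb F(\bar z)$ is non-constant. Then $g(u_1,\dots,u_m)\neq0$ for every non-zero polynomial $g$ of support at most $k$.*

*Proof.* We may assume $m\ge k$. Otherwise, extend the field, introduce new variables with new values $\alpha_i$, and append these variables to the list of the $h_l$.

*Step 1: any $k$ of the $u_l$ are algebraically independent.*

Suppose that $u_1,\dots,u_k$ are dependent. Then $K_0=\mathbb F(u_1,\dots,u_k)$ has transcendence degree less than $k$, so some $z_j$ is transcendental over $K_0$. By Lemma 2.5, there is a valuation $v$ on $\mathbb F(\bar z)$ that is trivial on $K_0$ and has $v(z_j)<0$.

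By (V1), at most $k-1$ indices $i$ have $v(\ell_{\alpha_i})\ge0$. The sets $\mathrm{var}(h_1),\dots,\mathrm{var}(h_k)$ are disjoint, so one of them, say $\mathrm{var}(h_l)$, contains no such index. Every variable of $h_l$ is then replaced by an element of positive value, and therefore $v(u_l-h_l(\bar0))>0$. But $u_l-h_l(\bar0)$ is a non-zero element of $K_0$, a contradiction.

*Step 2: under any valuation, at most $k$ of the $u_l$ have negative value.*

If $v(u_l)<0$, then $v(\ell_{\alpha_i})>0$ for some $i\in\mathrm{var}(h_l)$. If there were $k+1$ such indices $i$, then (V2) would give $v(1)>0$.

*Step 3: one monomial dominates.*

Let $\bar y^e$ be the leading monomial of $g$ in the lexicographic order with $y_1>\dots>y_m$. Let $j_1<\dots<j_s$ be the indices of its variables, so $s\le k$. Append further distinct indices $j_{s+1},\dots,j_k$ arbitrarily. For an exponent vector $f$, write $\pi(f)=(f_{j_1},\dots,f_{j_k})$.

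By Step 1, we can apply Lemma 2.5 to $u_{j_1},\dots,u_{j_k}$ over $\mathbb F$. These $k$ elements get negative values, so by Step 2 all other $u_l$ have non-negative values. Hence $v(\bar u^f)\ge-\pi(f)$ for every $f$, with equality for $f=e$.

Let $\bar y^f$ be another monomial of $g$. At the first index $j$ where $e$ and $f$ differ, we have $e_j>f_j\ge0$, so $j\in\{j_1,\dots,j_s\}$. It follows that $\pi(e)>\pi(f)$ lexicographically, and thus $v(\bar u^e)<v(\bar u^f)$. The sum $g(\bar u)$ has a unique term of least value, so it is non-zero. ∎

**Corollary 4.2.** *If $P\in\mathcal S_k$ is non-constant, then so is $P(G)$. In particular, $P\neq0$ implies $P(G)\neq0$.*

*Proof.* Use induction on a non-degenerate formula. The claim is clear for a variable. At a gate $g$, apply Lemma 4.1 to $g-c$ for each $c\in\mathbb F$. ∎

### 4.2 Proof of Theorem 1.3

Let $\mathcal H_\delta$ be the set of points in Theorem 1.3 when $|B|=n\delta+k$. The next proof uses the interpolation lattice of Chung and Yao [6].

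**Lemma 4.3.** *If $Q$ has individual degree at most $\delta$ and $Q(G)\ne0$, then $Q$ is non-zero at some point of $\mathcal H_\delta$.*

*Proof.* The polynomial $\widetilde Q=Q(G)\prod_i\ell_{\alpha_i}^\delta$ is non-zero and has total degree at most $n\delta$. For a $k$-subset $I\subseteq B$, let $\bar z_I$ list the non-leading coefficients of $\prod_{\beta\in I}(t-\beta)$. Then $\ell_\alpha(\bar z_I)=\prod_{\beta\in I}(\alpha-\beta)$, so $\mathcal H_\delta$ consists of the points $G(\bar z_I)$.

The polynomial $\prod_{\beta\in B\setminus I}\ell_\beta$ has degree $n\delta$, and it is non-zero at $\bar z_{I'}$ exactly when $I'=I$. Thus evaluation at the points $\bar z_I$ maps the $k$-variate polynomials of degree at most $n\delta$ onto a space of dimension $\binom{n\delta+k}k$. Its domain has the same dimension, so the map is injective. Hence some $\widetilde Q(\bar z_I)$ is non-zero. ∎

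*Proof of Theorem 1.3.* The hitting property follows from Corollary 4.2 and Lemma 4.3.

For the lower bound, consider the polynomials of support at most $k$ and individual degree at most $d$. They form a linear subspace of $\mathcal S_k$ of dimension at least $\binom nkd^k$. Vanishing at a point is one linear condition on this space. ∎

## 5 Auxiliary algorithms

From now on $|\mathbb F|\ge4n^2d$, so the set $\mathcal H=\mathcal H_{2nd}$ is defined. Both reconstruction algorithms query $P$ on the fixed set
$$\mathcal H+\mathcal A_r,\qquad\text{of size at most }(2n^2d+1)^k(nd+1)^r.$$
This gives them every restriction of $P(\bar x+\bar a)$ to at most $r$ variables, for every $\bar a\in\mathcal H$.

Applying Corollary 4.2 to each factor of a product, and Lemma 4.3 to the product, gives the following.

**Observation 5.1.** Any list of at most $2n$ non-zero polynomials in $\mathcal S_k$, each of individual degree at most $d$, has a common non-zero point in $\mathcal H$.

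### 5.1 Justifying assignments

**Lemma 5.2.** *For $P\in\mathcal S_k$, the set $\mathcal H$ contains a justifying assignment. We can find $\mathrm{var}(P)$ and all justifying assignments in $\mathcal H$ in time $(nd)^{O(k)}$.*

*Proof.* Assume that $P$ is non-constant, and take a non-degenerate formula for it. For every gate $g$ and input $y_l$, take the leading coefficient of $g$ in $y_l$, and substitute into it the subformulas that feed the other inputs. The result is a non-zero member of $\mathcal S_k$, of individual degree at most $d$ by (1).

Unary gates contribute non-zero constants, and the other gates contribute fewer than $2n$ polynomials. Let $\bar a\in\mathcal H$ be a common non-zero point. For $i\in\mathrm{var}(P)$, fixing all other variables according to $\bar a$ turns $P$ into a composition of non-constant univariate polynomials. So $\bar a$ is justifying.

For each $\bar a\in\mathcal H$, compute the set of $i$ for which $P(\bar x+\bar a)_i$ is non-constant. This set is contained in $\mathrm{var}(P)$, with equality exactly when $\bar a$ is justifying. The largest such set is therefore $\mathrm{var}(P)$. ∎

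### 5.2 Finding a decomposition tree

The modules of a known restriction $P_T$ with $|T|\le r$ can be listed in time $(d+1)^{O(r)}$. A set is a module exactly when every two of the corresponding non-constant coefficients $c,c'$ are algebraically dependent. If they are dependent, Lemma 2.3 gives $c=A(h)$ and $c'=B(h)$ with $\deg A,\deg B\le d$. The resultant $\mathrm{Res}_y(A(y)-s,B(y)-t)$ is then a non-zero relation of degree at most $d$ in each of $s$ and $t$. So it suffices to test whether the products $c^ac'^b$ with $0\le a,b\le d$ are linearly dependent.

---

**Algorithm 1** Decomposition tree

*Input:* The restrictions $P_T$, $|T|\le r$, of a non-constant $\bar0$-justified polynomial $P$.

1. Set $R=\mathrm{var}(P)$. For each $i\in R$, create a leaf $X(i)=\{i\}$.
2. While $|R|\ge2$:
   - (a) For each pair in $R$, start with $S$ equal to that pair. While some $T\subseteq R$ with $|T|\le r$ is such that $S\cap T$ is not a module of $P_T$, add to $S$ the least module of $P_T$ that contains $S\cap T$.
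   - (b) Let $N$ be a smallest set obtained in (a), and let $i=\min N$.
   - (c) Create the node $\bigcup_{j\in N}X(j)$ with children $X(j)$, $j\in N$, and make it the new $X(i)$. Replace $R$ by $(R\setminus N)\cup\{i\}$.

---

**Lemma 5.3.** *In either setting of Lemma 3.6, Algorithm 1 builds a decomposition tree in time $(nd)^{O(k)}$. In each round, $N$ is a smallest module of $P_R$ among those with at least two elements. If $P\in\mathcal F_k$, every node has at most $k$ children.*

*Proof.* The least module in (a) exists by Lemma 3.4(4), and adding it strictly enlarges $S$. By Lemma 3.4(1), the set $S$ stays inside every module of $P_R$ that contains the initial pair. When the loop stops, $S$ is a module of $P_R$ by Lemma 3.6. So (a) finds the least module containing each pair, which proves the claim about $N$. If $P\in\mathcal F_k$, Observation 3.5 applied to $P_R$ gives $|N|\le k$.

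A set $Y\subseteq R$ is a module of $P_R$ if and only if $\bigcup_{j\in Y}X(j)$ is a module of $P$. This holds initially, and each round preserves it by Lemma 3.4(3). Hence every node created is a module of $P$.

There are fewer than $n$ rounds, and each scans the sets $T$ at most $n^3$ times. ∎

## 6 Reconstruction

### 6.1 Gates of bounded fan-in

Let $P\in\mathcal F_k$ depend on at least two variables. Fix a decomposition tree with at most $k$ children per node. It is also a decomposition tree of every shift of $P$.

Recall that a univariate polynomial $U$ with $U(0)=0$ and $U'(0)\neq0$ has a compositional inverse $U^{-1}\in\mathbb F[[y]]$, in every characteristic.

---

**Algorithm 2** Recovering the gates

*Input:* The tree and a justifying assignment $\bar a\in\mathcal H$.

1. Replace $P$ by $P(\bar x+\bar a)-P(\bar a)$, and set $U^V(y)=y$.
2. Visit the internal nodes from the root downwards. At a node $S$ with children $M_1,\dots,M_m$, let $i_l=\min M_l$ and $N=\{i_1,\dots,i_m\}$.
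   - (a) Compute $H=(U^S)^{-1}(P_N)$ modulo $(x_{i_1}^{d+1},\dots,x_{i_m}^{d+1})$.
   - (b) Using Lemma 2.4, compute for each $l$ the monic generator $\tau_l$ of $K_{\{i_l\}}(H)$ with $\tau_l(0)=0$.
   - (c) Solve the linear system $H=g(\tau_1,\dots,\tau_m)$ for a polynomial $g$ of individual degree at most $d$. Label $S$ by $g$. If $M_l$ is a leaf, give it the unary gate $\tau_l$.
   - (d) If some $\frac{\partial g}{\partial y_l}(\bar0)$ is zero, abort. Otherwise set $U^{M_l}(y)=U^S(g(0,\dots,0,y,0,\dots,0))$, with $y$ in position $l$.
3. Undo the shift at the leaves, and add back the constant at the root.

---

**Lemma 6.1.** *Algorithm 2 runs in time $(nd)^{O(k)}$, and either aborts or outputs a canonical formula for $P$. For some justifying $\bar a\in\mathcal H$, it does not abort.*

*Proof.* Take a canonical formula for the shifted polynomial. For each node $M\neq V$, normalize $h^M$ so that $h^M(\bar0)=0$ and its restriction to $x_{\min M}$ is monic. This restriction is non-constant because $\bar a$ is justifying.

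We show by induction that, whenever $S$ is visited,
$$P_S=U^S(h^S),\qquad U^S(0)=0,\qquad (U^S)'(0)\ne0,\tag{2}$$
and that the gate found is $g^S$. Condition (2) holds at the root.

Given (2), we have $P_N=U^S((h^S)_N)$. The polynomial $(h^S)_N$ vanishes at $\bar0$ and has individual degree at most $d$. Step (a) therefore gives
$$H=(h^S)_N=g^S\big((h^{M_1})_{i_1},\dots,(h^{M_m})_{i_m}\big).$$
By Observation 2.2 and Lemma 3.7(3), the field $K_{\{i_l\}}(H)$ is generated by $(h^{M_l})_{i_l}$. So step (b) finds $\tau_l=(h^{M_l})_{i_l}$, which is $h^{M_l}$ itself when $M_l$ is a leaf. The $\tau_l$ are algebraically independent, so step (c) finds $g=g^S$.

If step (d) does not abort, then restricting (2) to $M_l$ and applying the chain rule gives (2) for $M_l$. This completes the induction. By (2), each $U^S$ has degree at most $d$, so each node takes time $(d+1)^{O(k)}$.

For the last claim, take a canonical formula for the original polynomial, and consider
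$$D_{S,l}=\frac{\partial g^S}{\partial y_l}\big(h^{M_1},\dots,h^{M_m}\big).$$
There are fewer than $2n$ of these polynomials. They belong to $\mathcal F_k$ and have individual degree at most $d$. They are non-zero by Lemma 3.7(3) and Observation 2.2. By Observation 5.1, they have a common non-zero point $\bar a\in\mathcal H$.

Fix all variables but $x_i$ according to $\bar a$. Every gate $g^S$ above $x_i$ becomes a univariate polynomial with non-zero derivative, and $h^{\{i\}}$ is non-constant. So $\bar a$ is justifying. The numbers tested in step (d) are non-zero multiples of the values $D_{S,l}(\bar a)$, so the algorithm does not abort. ∎

*Proof of Theorem 1.1.* Query $P$ on $\mathcal H+\mathcal A_{k+1}$ and apply Lemma 5.2. If $P$ depends on at most one variable, interpolation suffices. Otherwise, shift by any justifying assignment and run Algorithm 1. Then run Algorithm 2 on each justifying assignment in $\mathcal H$ until one run succeeds. Correctness and the running time follow from Lemmas 5.3 and 6.1.

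Suppose that $\mathbb F$ is small, so that we worked over an extension field. The tree is a decomposition tree over $\mathbb F$ as well, and a canonical formula over $\mathbb F$ remains canonical over the extension. By Lemma 3.7(1), each $h^M$ in our output is therefore an affine image of a polynomial over $\mathbb F$.

Normalize each $h^M$ with $M\ne V$ to have constant term $0$ and lexicographic leading coefficient $1$, and adjust the gates accordingly. Constant terms and leading terms can be computed from the leaves upwards, by Observation 2.2. All the $h^M$ now have coefficients in $\mathbb F$. So do the gates, by the uniqueness in Lemma 3.7(2). ∎

**Remark 6.2.** For $k=2$, our queries contain $\bar a+\mathcal A_3$ for a known justifying assignment $\bar a$. If $P$ is computed by a PROF, then [16, Theorem 5.9] turns exactly these values into a PROF in polynomial time. The output can therefore be kept in the smaller class.

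### 6.2 Gates of bounded support

A gate may now have too many inputs to be interpolated directly. We recover it only up to a univariate power series, which is enough to build a circuit.

*Proof of Theorem 1.2.* Query $P$ on $\mathcal H+\mathcal A_{2k+1}$, and find $V=\mathrm{var}(P)$ by Lemma 5.2. We may assume $V\ne\emptyset$.

**Choosing the point.** Apply the chain rule to a non-degenerate formula for $P$. In characteristic zero, it expresses each $\partial_iP$ with $i\in V$ as a product of non-zero members of $\mathcal S_k$. The polynomial $\prod_{i\in V}\partial_iP$ has individual degree at most $nd$. By Corollary 4.2 and Lemma 4.3, it is non-zero at some $\bar a\in\mathcal H$, and we can find such a point from the univariate restrictions.

Replace $P$ by $P(\bar x+\bar a)-P(\bar a)$, which is $\bar0$-justified, and run Algorithm 1. Consider one round, with sets $R$ and $N$ and index $i$. Put $R'=(R\setminus N)\cup\{i\}$.

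**Finding a gate.** By the minimality of $N$ and Lemma 3.4(2), the polynomial $P_N$ has no non-trivial module. Observation 3.5 then gives $P_N=U(\sigma)$, where $\sigma$ has support at most $k$ and individual degree at most $d$. As $\partial_iP(\bar0)\neq0$, we may assume that $\sigma(\bar0)=0$, $\partial_i\sigma(\bar0)=1$ and $U'(0)\ne0$.

We look for $\rho\in\mathbb F[\bar x_N]$, of support at most $k$ and individual degree at most $d$, such that $\rho(\bar0)=0$, $\partial_i\rho(\bar0)=1$ and
$$J_{ij}(\rho_T,P_T)=0\qquad\text{for all } j\in N\text{ and all } T\subseteq N\text{ with } |T|\le2k.$$
This is a known linear system of size $(nd)^{O(k)}$, and $\sigma$ satisfies it. Let $\rho$ be any solution.

We have $J_{ij}(\rho_T,P_T)=U'(\sigma_T)\,J_{ij}(\rho,\sigma)_T$ and $U'(\sigma_T)\ne0$. So every restriction of $J_{ij}(\rho,\sigma)$ to at most $2k$ variables vanishes. This polynomial has support at most $2k$, so it is zero. Consequently, $J_{ij}(\rho,P_N)=0$ for all $j\in N$.

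By the formal inverse function theorem, $P_N=\Psi(\rho,\bar x_{N\setminus\{i\}})$ for a power series $\Psi$. For $j\neq i$, the chain rule gives
$$0=J_{ij}(\rho,P_N)=x_ix_j\cdot\partial_i\rho\cdot\frac{\partial\Psi}{\partial x_j}(\rho,\bar x_{N\setminus\{i\}}).$$
Since the characteristic is zero, $\Psi$ depends only on its first argument. Define
$$\xi=\rho_i^{-1}(\rho)\in\mathbb F[[\bar x_N]],$$
where $\rho_i^{-1}$ is the compositional inverse of the restriction $\rho_i$. Then $P_i(\xi)=\Psi(\rho_i(\xi))=\Psi(\rho)=P_N$.

**Undoing the round.** Write $P_R=Q(h(\bar x_N),\bar x_{R\setminus N})$ with $h(\bar0)=0$, and put $A(y)=Q(y,\bar0)$. Then $P_N=A(h)$ and $P_i=A(h_i)$. In particular, $A(0)=0$ and $A'(0)\neq0$. Applying $A^{-1}$ to $P_i(\xi)=P_N$ gives $h_i(\xi)=h$. Therefore
$$P_R=P_{R'}\big|_{x_i=\xi}.\tag{3}$$

**Building the circuit.** After the last round, $R$ is a singleton and $P_R$ is a known univariate polynomial. Applying (3) to the rounds in reverse order expresses $P$ as a composition of known polynomials and fewer than $n$ series $\rho_i^{-1}$.

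Truncate each series after degree $nd$. All substituted series have constant term zero, so we obtain a circuit of size $(nd)^{O(k)}$ that agrees with $P$ in total degree at most $nd$. Strassen's homogenization extracts the components of these degrees, increasing the size by a factor $O(n^2d^2)$ [18, Section 2.2]. Their sum is $P$, because $\deg P\le nd$. Finally, undo the shift and add back the constant.

If $d=1$, then $\rho_i=x_i$ and $\xi=\rho$ in every round. In that case (3) directly gives a read-once formula of support at most $k$. ∎
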